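# On Choosing Thresholds to Make Stochastic Classifiers Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic classifier can be made deterministic by clustering its inputs and hashing each cluster to a threshold. We ask how accurately $m$ rate metrics can be preserved if the thresholds are chosen instead of hashed. We determine the answer, up to universal constant factors, for every data distribution, classifier and clustering, and every $m\ge2$. It is an explicit functional of a single nonincreasing function, which records how mass and randomness are spread over the clusters. On finite instance spaces, thresholds attaining it can be found in polynomial time. A second formula gives the optimal error when the metrics are hidden, and shows that hashing with $O(\log m)$-wise independence is then optimal on every instance. As a special case, we determine the error of the best deterministic classifier of any form, closing the gap between the lower and upper bounds of Cotter, Gupta and Narasimhan.

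## 1 Introduction

Training under rate constraints often produces a stochastic classifier, while deployment often calls for a deterministic one. Cotter et al. [1] study what is lost in the conversion. They prove a lower bound in terms of a single point mass, an upper bound for thresholding at $1/2$, and an upper bound for hashing. Their hashing method partitions the instances into clusters and gives each cluster a pseudorandom threshold. Large clusters make the result *orderly*, since similar instances face the same threshold, but they also make it less accurate.

The metrics that matter are frequently known, because they were the training constraints. So suppose that the clusters are fixed. *How accurate is the best choice of one threshold per cluster?* We have not found this question in the literature. Later work adds locality-sensitive clusters [2], or derandomizes other kinds of predictors [3, 4], but still gives each part a random seed.

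We answer it instance by instance. Theorems 1 and 2 give matching lower and upper bounds, and Theorem 3 does the same for methods that cannot see the metrics. Two features of the answer were not evident in advance. First, the relevant unit is a *cell*, consisting of the points of one cluster on which the classifier has roughly the same confidence. A threshold couples all the cells of its cluster, yet this coupling costs only a constant factor. Second, the contributions of different mass scales combine through a maximum, where a scale-by-scale argument would add them.

The closest earlier results come from discrepancy theory, which Larsen et al. [5] have used to prove that derandomization can be computationally hard. Spencer's theorem [6], together with its extensions to fractional starting points [7] and to selections from families of vectors [8], gives error $O(\sqrt m)$ times the largest cluster mass. The recent proof of the Komlós conjecture [10] gives the same order on worst-case metrics. Manurangsi and Meka [9] show that this is tight for sufficiently many equal point masses and a constant classifier. On general instances, this bound and both upper bounds of [1] can be too large simultaneously, by an arbitrarily large factor (Section 3.2).

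Our proofs borrow several ideas. We use linear dependencies as in [14], repeated halving as in [7, 8], freezing of tight constraints as in [11], and potential functions with directions of negative curvature in the style of [10, 12, 13]. The lower bound pools unlikely events, as [9] does, and then applies known estimates for random signs [15, 17].

## 2 Per-Cluster Thresholds

Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal X$. Let $f:\mathcal X\to[0,1]$ be a stochastic classifier, and let $\pi:\mathcal X\to\mathcal C$ assign instances to countably many clusters. All functions are measurable. A vector $\tau\in[0,1]^{\mathcal C}$ defines the deterministic classifier
$$f_\tau(x)=\mathbf 1\{f(x)>\tau_{\pi(x)}\}.$$
Ordinary thresholding is $f_{1/2}$. Up to discretization and ties, the hashing method of [1] takes the $\tau_c$ to be uniform and pairwise independent.

A rate metric consists of a binary loss $\ell$, a subset $\mathcal X_\ell$, and a conditional label distribution. Its value on a classifier $g$ is
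$$E_\ell(g)=\mathbb E\big[g(x)\ell(1,y)+(1-g(x))\ell(0,y)\mid x\in\mathcal X_\ell\big].$$
Hence $\mathcal D(\mathcal X_\ell)(E_\ell(g)-E_\ell(f))=\int a\,(g-f)\,d\mathcal D$, where
$$a(x)=\mathbf 1\{x\in\mathcal X_\ell\}\,\mathbb E[\ell(1,y)-\ell(0,y)\mid x].$$
Every $a:\mathcal X\to[-1,1]$ arises in this way: take the 0-1 loss, $\mathcal X_\ell=\mathcal X$, and $\Pr\{y=0\mid x\}=(1+a(x))/2$. As in [1], each metric may have its own labels. We therefore identify $m$ metrics with a map $a:\mathcal X\to[-1,1]^m$, and define
$$\operatorname{err}_a(g)=\Big\|\int a\,(g-f)\,d\mathcal D\Big\|_\infty,\qquad \Delta_m=\sup_a\,\inf_\tau\,\operatorname{err}_a(f_\tau).$$
This weights the error of each metric by the mass of its subset. If the metrics share a subset, conditioning $\mathcal D$ on it gives the unweighted error.

Let $u(x)=\min\{f(x),1-f(x)\}$ be the probability that $f$ disagrees with $f_{1/2}$ at $x$.

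**Definition 1.** For $c\in\mathcal C$ and an integer $p\ge1$, the *cell* $(c,p)$ is
$$\{x:\pi(x)=c,\ 2^{-p-1}<u(x)\le2^{-p}\}.$$
Its *mass* $\delta_{c,p}$ is its measure under $\mathcal D$, and its *length* is $2^{-p}$. List the cells of positive mass in nonincreasing order of mass. Starting at $0$, assign them consecutive intervals $[s,s')$ of their lengths. The *profile* $w:[0,\infty)\to[0,\infty)$ equals a cell's mass on that cell's interval, and is zero beyond all the intervals.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constant factors. With natural logarithms, set
$$L=\log(em),\qquad H=\int_0^L w,\qquad \boxed{\ \Psi_m=H+\max_{L\le k\le m}\Big(\log\frac{em}{k}\int_L^k w^2\Big)^{1/2}.\ }$$
Our main result is that $\Delta_m\asymp\Psi_m$.

### 2.1 Lower Bound

**Theorem 1.** *For every $\mathcal D$, $f$, $\pi$ and $m\ge2$, we have $\Delta_m\gtrsim\Psi_m$.*

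*Proof.* In Appendix A.1. ∎

No point masses are needed. As a threshold moves away from $1/2$, it must change all of the less confident predictions on that side before it changes any of the more confident ones. The stochastic classifier changes a fraction of both, and two metrics can detect the difference. One metric may not: if there is a single cluster and $f(x)$ has an atomless distribution, then $\Delta_1=0$ by the intermediate value theorem.

### 2.2 Balancing

**Theorem 2.** *For every $\mathcal D$, $f$, $\pi$, $m\ge1$ and $a:\mathcal X\to[-1,1]^m$, there are thresholds $\tau$ with $\operatorname{err}_a(f_\tau)\lesssim\Psi_m$.*

*If $\mathcal X$ is finite, a randomized algorithm finds such thresholds. Its expected number of real arithmetic operations (including elementary functions) is polynomial in $|\mathcal X|$, $m$ and the largest index $p$ of a nonempty cell.*

*Proof.* In Appendix A.2. ∎

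The construction starts from uniformly random thresholds, which are exact in expectation. Linear algebra narrows their distributions without changing any expected metric, until almost every threshold is either confined to a light cell or has reached a heavy one. We then represent each distribution by a list and repeatedly halve the lists. Each halving uses a balancing lemma for vectors of unequal lengths. It also balances about $\log m$ auxiliary statistics, so that the lemma remains applicable at the next halving.

### 2.3 Hashing

If the metrics are hidden, we must commit to a distribution $\mu$ over threshold vectors, which may depend on $\mathcal D$, $f$, $\pi$ and $m$. The optimal error is then
$$\Delta_m^{\rm blind}=\inf_\mu\,\sup_a\ \mathbb E_{\tau\sim\mu}\operatorname{err}_a(f_\tau).$$

**Theorem 3.** *For every $\mathcal D$, $f$, $\pi$ and $m\ge1$,*
$$\Delta_m^{\rm blind}\asymp H+\Big(L\int_L^\infty w^2\Big)^{1/2}.$$
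*The upper bound is attained whenever the $\tau_c$ are uniform on $[0,1]$ and $2\lceil L\rceil$-wise independent.*

*Proof.* In Appendix A.3. ∎

Thus, without the metrics, knowledge of the distribution and the classifier improves on hashing by at most a constant factor. Knowledge of the metrics removes the profile beyond $m$ from the formula, and replaces $\log(em)$ by $\log(em/k)$.

## 3 Determinism and Orderliness

### 3.1 The Price of Determinism

Giving each point mass its own cluster removes the restriction to thresholds.

**Corollary 1.** *Form the profile from the point masses of $\mathcal D$ alone, each in its own cluster. For every $m\ge1$,*
$$\sup_a\ \inf_{\hat f:\mathcal X\to\{0,1\}}\operatorname{err}_a(\hat f)\asymp\Psi_m.$$
*For countable $\mathcal X$, this also holds for multiclass classifiers, with constants independent of the number of classes. There, a metric is the expectation of a $[0,1]$-valued cost of the instance and the prediction. We take $u(x)=\max_S\min\{f_S(x),1-f_S(x)\}$, where $f_S(x)$ is the probability of predicting a class in $S$.*

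*Proof.* In Appendix A.4. ∎

All three bounds of [1] can be compared with the profile.

- Their lower bound, $\max_x\mathcal D(\{x\})u(x)$, is at most $\int_0^1w$.
- Their thresholding bound, $\mathbb E[u]$, is within a factor of two of $\int_0^\infty w$. It is attained by $a=\operatorname{sign}(f_{1/2}-f)$.
- Their hashing bound is at least $\frac12(m\int_0^\infty w^2)^{1/2}$.

Since $Lw(L)\le H$, we have $H\le\Psi_m\le2(H\int_0^\infty w)^{1/2}$. Consequently, ordinary thresholding is optimal up to a constant exactly when $[0,L]$ carries a constant fraction of $\int_0^\infty w$.

### 3.2 The Price of Orderliness

Suppose that there are $n\ge2m$ clusters, that the $j$th has mass proportional to $j^{-\alpha}$, and that $1/4<f<3/4$. Table 1 evaluates the formulas. In particular, with equal clusters and $\epsilon\ll m^{-1/2}$, reaching error $\epsilon$ takes $\Theta(\sqrt m/\epsilon)$ clusters if the metrics are known, and $\Theta(\epsilon^{-2}\log m)$ otherwise.

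Table 1: Orders of the error for large $m$, in units of the largest cluster mass. Constants depend on $\alpha$.

| | Hashing bound of [1] | Optimal, metrics hidden | Optimal, metrics known |
|---|---|---|---|
| $0\le\alpha<1/2$ | $\sqrt m\,n^{1/2-\alpha}$ | $\sqrt{\log m}\,n^{1/2-\alpha}$ | $m^{1/2-\alpha}$ |
| $\alpha=1/2$ | $\sqrt{m\log n}$ | $\sqrt{\log m\log n}$ | $\log m$ |
| $1/2<\alpha<1$ | $\sqrt m$ | $(\log m)^{1-\alpha}$ | $(\log m)^{1-\alpha}$ |
| $\alpha=1$ | $\sqrt m$ | $\log\log m$ | $\log\log m$ |

Two more examples illustrate the features mentioned in the introduction.

*Cells rather than clusters.* Let each of $n\ge2mP^2$ clusters consist of cells $p=1,\dots,P$, all of mass $\delta$. The thresholding bound, the hashing bound, and the bound obtained by applying [8] to whole clusters are all $\gtrsim P\delta\sqrt m$. The true value is $\Delta_m\asymp\delta\sqrt m$.

*A maximum rather than a sum.* Let $1/4<f<3/4$, and let cluster $j\le m$ have mass $\eta/(\sqrt j\log(e^2m/j))$, where $\eta$ normalizes the masses. Adding Spencer's bound over dyadic ranges of $j$ gives order $\eta\sqrt{\log m}$. The true value is $\Delta_m\asymp\eta$.

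## 4 Conclusions and Future Work

The profile determines the cost of determinism, the cost of a given clustering, and the value of knowing the metrics. Our formulas hold for each instance, but they are worst-case over the metrics, and we have not optimized their constants. Theorem 2 also assumes access to $\mathcal D$ and the metrics, as one has for an empirical distribution. We leave open a matching formula for unweighted errors on prescribed overlapping subgroups, and one for ensembles in which each cluster must use a single base classifier.

# Appendix

## A Proofs

The proofs apply to any finite measure $\mathcal D$. All errors and bounds scale linearly with $\mathcal D$, so we may rescale it. For $y\in\mathbb R^d$ and $\theta>0$, define
$$K(y,\theta)=\max\{\langle b,y\rangle:\|b\|_\infty\le1,\ \|b\|_2^2\le\theta\}.$$
This is nondecreasing in $\theta$, and $K(y,A\theta)\le\sqrt A\,K(y,\theta)$ for $A\ge1$. Besides textbook results, we use the following three.

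**Fact 1** ([6, 7]; in randomized polynomial time by [11]). *Let $v_1,\dots,v_n\in[-1,1]^d$, $x\in[-1,1]^n$ and $k=\min\{n,d\}$. There are signs $\varepsilon_j$ with $\|\sum_j(\varepsilon_j-x_j)v_j\|_\infty\lesssim\sqrt{k\log(ed/k)}$.*

**Fact 2** ([15]; the dual form of [16, Theorem 1.2]). *There is a universal constant $C_0$ such that, if $m\ge C_0d$, then some $M\in\{\pm1\}^{m\times d}$ satisfies $\|My\|_\infty\gtrsim K(y,\log(em/d))$ for all $y\in\mathbb R^d$.*

**Fact 3** ([17]). *There is a universal constant $C\ge1$ such that independent uniform signs satisfy $\Pr\{\langle\varepsilon,y\rangle\ge K(y,\theta)/C\}\ge e^{-C\theta}/C$ for all $y$ and $\theta>0$.*

### A.1 Lower Bound

Let $F_\tau=\{x:f_\tau(x)\ne f_{1/2}(x)\}$. Let $\sigma(x)=1$ if $f(x)\le1/2$, and $\sigma(x)=-1$ otherwise. Then
$$\sigma\,(f_\tau-f)=\mathbf 1_{F_\tau}-u.\tag{1}$$
Put $h_1=\int_0^1w$, and $h_g=w(g)$ for integers $g\ge2$. Note that $h_1\ge w(1)$.

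**Lemma 1.** *There are functions $\alpha_g,\beta_g\ge0$ with $\sum_{g\ge1}(\alpha_g+\beta_g)\le1$ such that, for all $\tau$ and $g$,*
$$\max\Big\{\Big|\int\alpha_g(\mathbf 1_{F_\tau}-u)\,d\mathcal D\Big|,\ \Big|\int\beta_g(\mathbf 1_{F_\tau}-u)\,d\mathcal D\Big|\Big\}\ge\frac{h_g}{128}.$$

*Proof.* Consider a cell $Z$ of mass $\delta>0$. Let $Z'$ be the heavier of $Z\cap\{\sigma=1\}$ and $Z\cap\{\sigma=-1\}$, and let $u_0$ be a median of $u$ on $Z'$. Splitting ties fractionally, write $\mathbf 1_{Z'}=\alpha_Z+\beta_Z$ as a sum of two nonnegative functions with equal integrals, supported on $\{u\ge u_0\}$ and $\{u\le u_0\}$ respectively. Both integrals are at least $\delta/4$. Within $Z'$, membership in $F_\tau$ is monotone in $u$. So if $F_\tau$ meets $\{\beta_Z>0\}$, then it contains $\{\alpha_Z>0\}$.

Call a set $S$ of cells *$t$-good* if its total length is at most $3/4$, all its masses are at least $t>0$, and $\sum_{(c,p)\in S}2^{-p}\delta_{c,p}\ge t/4$. For such a set, define
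$$\alpha=\sum_{Z\in S}\frac{t/4}{\int\alpha_Z\,d\mathcal D}\,\alpha_Z,\qquad\beta=\sum_{Z\in S}\beta_Z.$$
Then $\alpha+\beta\le1$. Since $2^{-p-1}<u\le2^{-p}$ on a cell, we have $\int\alpha u\,d\mathcal D\le3t/16$ and $\int\beta u\,d\mathcal D\ge t/32$. On the other hand, every $\tau$ has either $\int_{F_\tau}\beta\,d\mathcal D=0$ or $\int_{F_\tau}\alpha\,d\mathcal D\ge t/4$. One of the two differences is therefore at least $t/32$.

It remains to find disjoint good sets. Divide the sorted list of cells into consecutive runs, closing a run as soon as its length reaches $1/4$. Every run has length at most $3/4$. If $g\ge2$ and $w(g)>0$, then the $g$th run is closed and lies in $[0,g)$, so it is $w(g)$-good.

For the first run, take $t=h_1/4$. Its sum of $2^{-p}\delta_{c,p}$ is at least $\int_0^{1/4}w\ge t$, and cells of mass below $t$ contribute at most $3t/4$. Deleting those cells leaves a $t$-good set. When $h_g=0$, take $\alpha_g=\beta_g=0$. ∎

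For $M\in[-1,1]^{m\times2n}$, consider the metrics
$$a_i=\sigma\sum_{g\le n}(M_{i,2g-1}\alpha_g+M_{i,2g}\beta_g).$$
Let $y(\tau)\in\mathbb R^{2n}$ list the integrals in Lemma 1, and put $K_n(\theta)=K((h_1,\dots,h_n),\theta)$. By (1) and the lemma,
$$\operatorname{err}_a(f_\tau)=\|My(\tau)\|_\infty,\qquad K(y(\tau),\theta)\ge K_n(\theta)/128.\tag{2}$$

**Lemma 2.** *(i) If $n=\lceil L/2\rceil$ and $\theta\ge n$, then $K_n(\theta)\ge H/4$.*

*(ii) Let $S_n=\sum_{L\le g\le n}w(g)^2$. For every $n$ and $0<\theta\le L$, we have $\sqrt{\theta S_n}\le\max\{H,K_n(\theta)\}$.*

*Proof.* For (i), take all $b_g=1$. Monotonicity of $w$ gives $\sum_{g\le n}h_g\ge\frac12\int_0^{n+1}w\ge H/4$.

For (ii), if $S_n\le\theta w(L)^2$, then $\sqrt{\theta S_n}\le Lw(L)\le H$. Otherwise take $b_g=w(g)\sqrt{\theta/S_n}\le1$ for $L\le g\le n$, and $b_g=0$ elsewhere. ∎

*Proof of Theorem 1.* By (2) and Fact 2, there is a universal integer $\kappa\ge2$ such that
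$$\Delta_m\gtrsim K_n(\log(em/n))\qquad\text{for }1\le n\le m/\kappa.\tag{3}$$

We first show that $\Delta_m\gtrsim H$. The two metrics $\sigma\alpha_1$ and $\sigma\beta_1$ give $\Delta_m\ge h_1/128\ge H/(128L)$, which suffices for bounded $m$. For large $m$, the integer $n=\lceil L/2\rceil$ satisfies $n\le m/\kappa$ and $n\le\log(em/n)$, so (3) and Lemma 2(i) apply.

Now fix $k\in[L,m]$, and put $\theta=\log(em/k)\le L$. If $k\le4\kappa L$, then
$$\theta\int_L^kw^2\le4\kappa L^2w(L)^2\le4\kappa H^2.$$
Otherwise let $n=\lfloor k/\kappa\rfloor$, so that $n-L\ge k/(2\kappa)$. By monotonicity,
$$\theta\int_L^kw^2\le2\kappa\theta\int_L^nw^2\le2\kappa\theta\,(w(L)^2+S_n)\lesssim H^2+K_n(\theta)^2,$$
where the last step uses Lemma 2(ii). Since $\theta\le\log(em/n)$, inequality (3) completes the proof. ∎

### A.2 Balancing

We first choose signs for vectors of unequal lengths, then select values of random vectors, and finally select thresholds.

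**Lemma 3.** *Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\|v_j\|_\infty\le r_j$. Suppose that*
$$\sum_{j:\ dr_j^2\ge e^\lambda}r_j^2\le\frac1\lambda\qquad\text{for every integer }\lambda\ge1.$$
*Then there are signs with $\|\sum_j\varepsilon_jv_j\|_\infty\le C_1$, where $C_1$ is universal.*

*Proof.* Fact 1 signs the vectors with $dr_j^2<e$ at cost $O(1)$, so we set them aside. Divide the rest into the classes $J_\lambda=\{j:e^\lambda\le dr_j^2<e^{\lambda+1}\}$. The hypothesis gives $r_j\le1$, so only $1\le\lambda\le\log d$ occurs. For a vector $x$ of fractional signs in $[-1,1]$, define
$$z=\sum_jx_jv_j,\qquad q=\sum_jr_j^2x_j^2,\qquad G=\sum_{i=1}^d\ \sum_{\nu=1}^{\lfloor\log d\rfloor}2^{-\nu}\cosh(4\nu z_i)\,e^{-16\nu^2q}.$$

Start at $x=0$, where $G\le d$, and process the classes in decreasing order of $\lambda$. At stage $\lambda$, minimize $G$ over the coordinates in $J_\lambda$, subject to $\|z\|_\infty\le5$, with all other coordinates fixed. The current point is feasible, so $G\le d$ is maintained.

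At the end of this stage, let $t$ be the number of *tight* rows, those with $|z_i|=5$. Later classes still have $x_j=0$, so $q\le1/\lambda$. Through the term $\nu=\lambda$, each tight row contributes at least $2^{-\lambda-1}e^{20\lambda-16\lambda}\ge e^{2\lambda}$ to $G$. Hence
$$t\le de^{-2\lambda}.\tag{4}$$

Let $F=\{j\in J_\lambda:|x_j|<1\}$. We claim that $|F|\le4(t+1)$. Suppose otherwise, and put $b_i=(v_{j,i}/r_j)_{j\in F}\in[-1,1]^F$. Let $E\subseteq\mathbb R^F$ be the subspace orthogonal to $(r_jx_j)_{j\in F}$ and to $b_i$ for every tight row $i$. Then $\dim E>3|F|/4$.

For a unit vector $y\in E$, replace $x_j$ by $x_j+sy_j/r_j$ for $j\in F$. This is feasible for small $|s|$. It changes $z_i$ by $s\langle b_i,y\rangle$ and $q$ by $s^2$, so
$$\frac{d^2G}{ds^2}\Big|_{s=0}=\sum_i\omega_i\big(\langle b_i,y\rangle^2-2\big),\qquad\omega_i=\sum_\nu2^{-\nu}16\nu^2\cosh(4\nu z_i)e^{-16\nu^2q}>0.\tag{5}$$
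Over an orthonormal basis of $E$, the average of $\langle b_i,y\rangle^2$ is at most $|F|/\dim E<4/3$. Some basis vector therefore makes (5) at most $-\frac23\sum_i\omega_i$. This contradicts minimality and proves the claim.

After all stages, round the fractional coordinates of each class separately, using Fact 1. A stage with $t=0$ leaves at most four coordinates and costs $O(\sqrt{e^\lambda/d})$. These costs sum to $O(1)$ over $\lambda\le\log d$. By (4), a stage with $t\ge1$ leaves at most $8de^{-2\lambda}$ coordinates and costs
$$O\Big(\sqrt{e^\lambda/d}\cdot\sqrt{\lambda de^{-2\lambda}}\Big)=O\big(\sqrt\lambda\,e^{-\lambda/2}\big).$$
These costs are summable too. Before rounding we had $\|z\|_\infty\le5$, so the lemma follows. ∎

For the rest of this subsection, put $\Lambda=\lfloor L\rfloor+2$ and $d=m+\Lambda\le4m$. For integers $\lambda\ge1$, define the nondecreasing functions
$$\varphi_\lambda(r)=\min\{\lambda r^2,r\}\cdot\mathbf 1\{mr^2\ge e^\lambda\},\qquad r\ge0.$$

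**Lemma 4.** *Let $(V_c,R_c)$ be finitely many bounded random pairs, with $V_c\in\mathbb R^m$ and $\|V_c\|_\infty\le R_c$. Suppose that $B\ge1$ and $\sum_c\mathbb E\varphi_\lambda(R_c)\le B$ for $1\le\lambda\le\Lambda$. Then there are vectors $v_c$, each either zero or a value of $V_c$, with $\|\sum_c(v_c-\mathbb EV_c)\|_\infty\lesssim B$.*

*Proof.* Since $L^2e^{-L/2}\le16e^{-2}$, any $r>4/L$ has $mr^2\ge e^{L/2+1}$, and thus $\varphi_{\lceil L/2\rceil}(r)=r$. Replacing $(V_c,R_c)$ by $(0,0)$ whenever $R_c>4/L$ therefore changes $\sum_c\mathbb EV_c$ by at most $B$. So we may assume that $R_c\le4/L$. For $r\le4/L$, the condition $mr^2\ge e^\lambda$ forces $\lambda\le\Lambda\le3L$, and hence
$$\lambda r^2\,\mathbf 1\{mr^2\ge e^\lambda\}\le12\,\varphi_\lambda(r).\tag{6}$$

Append the auxiliary statistics by setting
$$W_c=(V_c,\varphi_1(R_c),\dots,\varphi_\Lambda(R_c))\in\mathbb R^d.$$
We still have $\|W_c\|_\infty\le R_c$. An *$N$-list* consists of $N$ values of $(W_c,R_c)$ for each $c$, with repetition allowed. Its *mean* is $1/N$ times the sum of all its $W$-entries. By the law of large numbers, for some power of two $N$ there is an $N$-list whose mean is within $1$ of $\sum_c\mathbb EW_c$ in every coordinate.

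Let $B'=4B+(34C_1)^2$. Suppose that $N\ge2$ and that the last $\Lambda$ coordinates of the current mean are at most $B'$. Pair up the entries belonging to each $c$. A pair $(W,R),(W',R')$ has $\|W-W'\|_\infty\le2\rho$, where $\rho=\max\{R,R'\}$. By (6), for every $\lambda\ge1$,
$$\sum_{\text{pairs}:\ m\rho^2\ge e^\lambda}\rho^2\le\frac{A^2}\lambda,\qquad\text{where }A=\sqrt{12B'N}.$$
Since $d/A^2\le m$, Lemma 3 applies to the vectors $(W-W')/(2A)$ with bounds $\rho/A$. From each pair, keep the first entry if its sign is positive, and the second otherwise. This gives an $(N/2)$-list whose mean differs from the previous one by at most $2C_1A/N\le7C_1\sqrt{B'/N}$.

Summed over all powers of two $N\ge2$, these changes are at most $17C_1\sqrt{B'}$. Because $B+1+17C_1\sqrt{B'}\le B'$, the assumption on the auxiliary coordinates holds at every halving, by induction. The final $1$-list is the required selection. ∎

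**Lemma 5.** *If $\Psi_m\le1$, then $\sum_{c,p}2^{-p}\varphi_\lambda(\delta_{c,p})\le1$ for every $\lambda\ge1$.*

*Proof.* The sum equals $\int_0^\infty\varphi_\lambda(w)$, and $[0,L]$ contributes at most $H$. Let $k$ be the length of the interval on which $mw^2\ge e^\lambda$. We may assume that $k>L$. Then $mw(L)^2\ge e^\lambda$ and $Lw(L)\le1$, which give $L\le L^2\le me^{-\lambda}$.

For $k'=\min\{k,m\}$, we have $(k'-L)e^\lambda/m\le\int_L^{k'}w^2\le1$. Thus $k'\le2me^{-\lambda}<m$. It follows that $k=k'$ and $\log(em/k)\ge\lambda$. The remaining contribution is therefore at most $\lambda\int_L^kw^2\le(\Psi_m-H)^2\le1-H$. ∎

*Proof of Theorem 2.* If $\Psi_m=0$, then $f_{1/2}$ is exact. Otherwise rescale so that $\Psi_m=1$. Restrict $\mathcal D$ to finitely many cells, discarding cells of total mass at most $1$. This changes the error by at most $1$ and preserves the conclusion of Lemma 5. Points with $u=0$ cause no error, since we'll use thresholds in $(0,1)$. Clusters with no remaining cell receive the threshold $1/2$.

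For a scalar threshold $t\in(0,1)$, let
$$Y_c(t)=\int_{\pi^{-1}(c)}a\,\mathbf 1\{f>t\}\,d\mathcal D.$$
Define the *depth* $P(t)$ to be the integer $p$ with $2^{-p-1}<\min\{t,1-t\}\le2^{-p}$. For $U$ uniform on $(0,1)$, we have $\Pr\{P(U)=p\}=2^{-p}$ and $\sum_c\mathbb EY_c(U)=\int af\,d\mathcal D$. If $t$ and $t'$ lie weakly on the same side of $1/2$ and $P(t)\le P(t')$, then
$$\|Y_c(t')-Y_c(t)\|_\infty\le\sum_{p=P(t)}^{P(t')}\delta_{c,p}.\tag{7}$$
With $\gamma=6/5$, summing a geometric series also gives
$$\sum_{p=p'}^P\delta_{c,p}\le6\max_{p'\le p\le P}\gamma^{P-p}\delta_{c,p}.\tag{8}$$

**Step 1: the mass from the first heavy cell onward.** Call a cell *heavy* if $m\delta_{c,p}^2\ge e$, and *light* otherwise. Let $p_c^*$ be the index of the first heavy cell of cluster $c$. If there is none, choose $p_c^*$ beyond its last cell of positive mass. Define
$$T_c(t)=\sum_{p_c^*\le p\le P(t)}\delta_{c,p}.$$

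For a heavy mass $\delta$ and any $A\ge1$, we claim that
$$\varphi_\lambda(A\delta)\le4A^3\big(\varphi_1(\delta)+\varphi_{\lceil\lambda/2\rceil}(\delta)\big).\tag{9}$$
If $m\delta^2\ge e^{\lceil\lambda/2\rceil}$, the left side is at most $2A^2\varphi_{\lceil\lambda/2\rceil}(\delta)$. Otherwise it vanishes unless $A^2\ge e^{(\lambda-1)/2}$. In that case $\lambda\le1+4\log A\le4A$, and the left side is at most $\lambda A^2\varphi_1(\delta)$. This proves (9).

When (8) is applied to $T_c$, the maximum is attained at a heavy cell, since the term $p=p_c^*$ dominates every light term. By (9), Lemma 5 and $\gamma^3<2$,
$$\sum_c\mathbb E\varphi_\lambda(2T_c(U))\le\sum_{j\ge0}2^{-j}\sum_{(c,p)\text{ heavy}}2^{-p}\varphi_\lambda(12\gamma^j\delta_{c,p})\lesssim\sum_{j\ge0}(\gamma^3/2)^j\lesssim1.\tag{10}$$

**Step 2: narrowing the thresholds.** For each cluster, build a finite binary tree of intervals. The root $(0,1)$ splits into the two sides of $1/2$. On either side, for $p<p_c^*$, the interval $\{P\ge p\}$ splits into the leaf $\{P=p\}$ and the interval $\{P\ge p+1\}$. The interval $\{P\ge p_c^*\}$ is a leaf. Every split is into halves. To a node $I$, attach the vector
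$$\mathbb E\big[\big(Y_c(U),\varphi_1(2T_c(U)),\dots,\varphi_\Lambda(2T_c(U))\big)\ \big|\ U\in I\big]\in\mathbb R^d.$$

Each cluster will occupy one node and carry a random threshold $\tau_c$. At a leaf, $\tau_c$ is uniform on that leaf. At an internal node, it is a mixture of the uniform distributions on the two children. Start every cluster at its root, with equal mixture weights.

While more than $d$ clusters occupy internal nodes, the differences between their children's vectors are linearly dependent. Move the mixture weights along a dependency until some weight reaches $0$ or $1$. Move that cluster to the corresponding child, with equal weights if the child is internal. These operations preserve the sum over clusters of the expected vectors. They terminate because the trees are finite.

At termination, at most $d\le4m$ clusters occupy internal nodes. By (10),
$$\sum_c\mathbb EY_c(\tau_c)=\int af\,d\mathcal D,\qquad\sum_c\mathbb E\varphi_\lambda(2T_c(\tau_c))\lesssim1\quad(1\le\lambda\le\Lambda).\tag{11}$$

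**Step 3: selection.** Choose a threshold $t_c$ of minimum depth in the node occupied by $c$, taking $t_c=1/2$ at the root. Set
$$V_c=Y_c(\tau_c)-Y_c(t_c),\qquad R_c=\sum_{p=P(t_c)}^{P(\tau_c)}\delta_{c,p}.$$
By (7), $\|V_c\|_\infty\le R_c$. There are three cases.

- At a leaf $\{P=p\}$ with $p<p_c^*$, the value $R_c$ is a light mass, so $\varphi_\lambda(R_c)=0$.
- At a leaf $\{P\ge p_c^*\}$, we have $R_c=T_c(\tau_c)$.
- At an internal node, $R_c\le T_c(\tau_c)+Q_c\sqrt{e/m}$, where $Q_c=P(\tau_c)-P(t_c)+1$.

In the last case, the density of $\tau_c$ is at most twice the uniform density on the node, so $\Pr\{Q_c=j\}\le2^{1-j}$. Also $\varphi_\lambda(r)\le mr^4$, because $\lambda\le mr^2$ wherever $\varphi_\lambda(r)\neq0$. Hence
$$\mathbb E\varphi_\lambda(R_c)\le\mathbb E\varphi_\lambda(2T_c(\tau_c))+\mathbb E\varphi_\lambda\big(2Q_c\sqrt{e/m}\big)\le\mathbb E\varphi_\lambda(2T_c(\tau_c))+O(1/m).$$
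At most $4m$ clusters fall in this case. By (11), $\sum_c\mathbb E\varphi_\lambda(R_c)\lesssim1$ for all $\lambda\le\Lambda$.

Lemma 4 now selects a threshold for every cluster, with the zero vector corresponding to $t_c$. By the first identity in (11), the resulting error is $O(1)$. The running time is treated next. ∎

#### A.2.1 Polynomially Many Steps Suffice

Let $\mathcal X$ be finite. The normalization needs only a constant-factor upper estimate of $\Psi_m$, which is obtained by trying $k=m$ and the powers of two in $[L,m]$. The trees in Step 2 have polynomial size, and all expectations are integrals of explicit step functions.

In Lemma 4, all entries are bounded by $4$ after truncation. Hoeffding's inequality therefore shows that a random list of polynomial size has the required mean with probability at least $1/2$. We can check this and resample.

It remains to replace the minimization in Lemma 3. While $|F|>4(t+1)$, find a unit vector $y\in E$ for which (5) is at most $-\frac23\sum_i\omega_i$. Write $\xi_i=\langle b_i,y\rangle$, so that $|\xi_i|\le\sqrt n$. Along this direction, $G$ is a positive combination of terms
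$$\exp\big(\pm\theta(z_i+s\xi_i)-\theta^2(q+s^2)\big),\qquad\theta\le4\log d.$$
Differentiating such a term twice multiplies it by $\theta^2((\pm\xi_i-2\theta s)^2-2)$. For $|s|\le s_0=\eta/(n^{3/2}\log d)$, the term itself changes by a factor $1+O(\eta/n)$, and the square changes by $O(\eta)$. Thus
$$G''(s)\le\big(-\tfrac23+O(\eta)\big)\sum_i\omega_i<0$$
for a small universal $\eta>0$.

Move in the direction in which $G$ is initially nonincreasing, stopping at $|s|=s_0$ or when a new constraint becomes tight. By concavity, $G\le d$ is preserved. A full step increases $q$ by $s_0^2$, and $q$ never decreases or exceeds $1$. There are at most $n+d$ shorter steps per stage. Each stage therefore ends after polynomially many steps, with both (4) and $|F|\le4(t+1)$. Together with $\|z\|_\infty\le5$, this is all that the final rounding requires.

### A.3 Hashing

*Proof of Theorem 3.* For the lower bound, let $M$ in (2) have independent uniform sign entries. Fix $\tau$, and apply Fact 3 with $\theta=L/C$. With probability at least $1/(Cem)$, a given row has inner product $\gtrsim K(y(\tau),L)$ with $y(\tau)$. The $m$ rows are independent, so
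$$\mathbb E_M\|My(\tau)\|_\infty\gtrsim K_n(L).$$
Averaging over any distribution of $\tau$ gives $\Delta_m^{\rm blind}\gtrsim K_n(L)$ for every $n$. Lemma 2(i) now gives the term $H$. For the second term, use Lemma 2(ii), the inequality $\int_L^\infty w^2\le w(L)^2+\lim_nS_n$, and $Lw(L)^2\le H^2$.

For the upper bound, the case $w=0$ is trivial, so rescale to make $H+(L\int_L^\infty w^2)^{1/2}=1$. Put $\varphi(r)=\min\{Lr^2,r\}$. Then $\int_0^\infty\varphi(w)\le1$, and $\varphi(Ar)\le A^2\varphi(r)$ for $A\ge1$. Set
$$V_c=Y_c(\tau_c)-Y_c(1/2),\qquad R_c=\sum_{p\le P(\tau_c)}\delta_{c,p}.$$
The error is $\|\sum_c(V_c-\mathbb EV_c)\|_\infty$, and this sum converges absolutely and uniformly. By (7), $\|V_c\|_\infty\le R_c$. By (8),
$$\sum_c\mathbb E\varphi(R_c)\le\sum_{j\ge0}2^{-j}(6\gamma^j)^2\int_0^\infty\varphi(w)\lesssim1.$$

Split each $V_c$ according to whether $R_c>1/L$, and center both parts. The large parts contribute expected error at most $2\sum_c\mathbb E[R_c\mathbf 1\{R_c>1/L\}]\lesssim1$.

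In each coordinate, the small parts are bounded by $2/L$ and have total variance $O(1/L)$. Let $r=2\lceil L\rceil$. The $r$th moment of their sum is the same as under full independence, so Bernstein's inequality bounds its $r$th root by $O(\sqrt{r/L}+r/L)=O(1)$. Taking the maximum over $m$ coordinates costs a factor of at most $m^{1/r}\le\sqrt e$. ∎

### A.4 Arbitrary Deterministic Classifiers

*Proof of Corollary 1.* By Lyapunov's convexity theorem, some deterministic classifier reproduces $\int af\,d\mathcal D$ exactly on the atomless part of $\mathcal D$. Applying Theorem 2 to the point masses gives the upper bound.

Every labeling of the point masses with $0<f<1$ is realized by thresholds on singleton clusters. The metrics used in Theorem 1 are supported on these points, so they give the lower bound for $m\ge2$.

For $m=1$, we have $\Psi_1=h_1$, which we may assume is positive. Take the $t$-good set $S$ from Lemma 1, with $t=h_1/4$. Its cells are now single points. For $T\ge t$, let $a(x)=\sigma(x)\min\{1,T/\mathcal D(\{x\})\}$ on $S$, and $a=0$ elsewhere. The integral $\int|a|u\,d\mathcal D$ is continuous in $T$. It is at most $3t/4$ at $T=t$, and at least $t/8$ for large $T$. Choose $T$ so that it lies in $[t/8,3t/4]$. For any set $F$, the integral $\int_F|a|\,d\mathcal D$ is either zero or at least $t$. By (1), every deterministic classifier has error at least $t/8$.

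For the multiclass lower bound, use costs that depend on the prediction only through its membership in a set $S(x)$ attaining $u(x)$. This is the binary problem with the same profile.

For the multiclass upper bound, rescale and discard all but finitely many points, as in Theorem 2. Let $j_x$ be a most likely class at $x$. Then $1-f_{j_x}(x)\le3u(x)$. Indeed, if $f_{j_x}(x)\ge1/3$, take $S=\{j_x\}$. Otherwise some set of classes has probability in $[1/3,2/3]$.

Draw a class $J\sim f(x)$. Let $V_x$ be $\mathcal D(\{x\})$ times the difference between the cost vectors of $J$ and $j_x$, and let $R_x=\mathcal D(\{x\})\mathbf 1\{J\ne j_x\}$. By Lemma 5, Lemma 4 applies with $B=3$. It selects one class at each point, with total error $O(\Psi_m)$. ∎
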